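# Gradient Projection versus Geodesic Descent on Convex Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a complete manifold of nonnegative curvature, geodesic descent with the quadratic Armijo rule of da Cruz Neto, de Lima and Oliveira converges for every smooth convex function having a minimum point. We show that this fails when the geodesic is replaced by a tangent step followed by nearest point projection, even on a smooth convex hypersurface of $R^4$: the iterates may escape to infinity while the values stay away from the minimum. Among convex hypersurfaces whose tangent hyperplanes all meet a fixed ball and whose principal curvatures are $O(|x|^\alpha)$, the critical exponent for convergence is $\alpha=2$. For Lipschitz objectives and stepsizes $k^{-p}$, $1/2<p<1$, it is $2p/(1-p)$. The objectives in our examples are smooth and Lipschitz, but their gradients are not globally Lipschitz.

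**Mathematics Subject Classification:** 90C30, 53C21, 52A20

**Key words:** Gradient projection, convex hypersurfaces, nonnegative curvature, Armijo search, divergence.

## 1 Introduction

When a function $f$ is minimized over a manifold of constraints $\mathbf M\subset R^n$, the tangent vector $v_k=-t_k\operatorname{grad}f(x_k)$ has to be turned into a new feasible point. One may follow a geodesic, or else move in the ambient space and return to $\mathbf M$ by the nearest point projection $\Pi$:

$$x_{k+1}=\exp_{x_k}(v_k)\qquad\text{or}\qquad x_{k+1}=\Pi(x_k+v_k).$$

Luenberger [2] introduced the first scheme as a model for procedures of the second kind, since near a limit point they differ only by higher order terms.

Da Cruz Neto, de Lima and Oliveira [1] found a global theory for the geodesic scheme. If $\mathbf M$ is complete with nonnegative curvature and $f$ is convex along geodesics, then

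$$d^2(x_{k+1},y)\le d^2(x_k,y)+2t_k\big(f(y)-f(x_k)\big)+|v_k|^2 \tag{1}$$

for every $y\in\mathbf M$. Their Armijo rule requires a decrease of $\beta|v_k|^2$, which makes the last term summable. They deduce convergence to a minimum point whenever there is one, with no compactness assumption [1, Theorem 5.3].

The method has been carried over to subgradients with diminishing steps [3], to quasiconvex functions [4], and to manifolds with curvature bounded below [5], [6]. All these results use exact geodesics. The projection is known to agree with the exponential map to second order [7], and there are stationarity results under uniform regularity assumptions [8], [9]. To our knowledge, it has not been decided whether the global theorem of [1] holds for the projected scheme.

We study this question for a single constraint. By Sacksteder's theorem [10], a complete hypersurface of nonnegative curvature which is not flat bounds a convex body. This setting is very favorable to projection: $\Pi$ is single valued and nonexpansive on every tangent hyperplane, and it never moves $x_k$ farther than $|v_k|$ in the intrinsic distance. Call a convex hypersurface *conical* if all its tangent hyperplanes meet a fixed ball. Our results, for smooth convex objectives having a minimum point, are of two kinds.

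- **The theorem of [1] does not extend to gradient projection.** We construct a conical convex hypersurface of $R^4$, with principal curvatures $O(|x|^2\log^4|x|)$, an objective and a starting point for which the Armijo rule of [1] gives $|x_k|\to\infty$ and $\lim f(x_k)>\min f$ (Theorem 5.1). There is also such an example for the stepsizes $t_k=k^{-p}$, $1/2<p<1$, with principal curvatures $O(|x|^\alpha)$, for every $\alpha>2p/(1-p)$ (Theorem 5.2).

- **Both exponents are optimal among conical hypersurfaces.** In every dimension, the Armijo version converges if $\alpha<2$, and the version with $t_k=k^{-p}$ converges for Lipschitz $f$ if $\alpha<2p/(1-p)$. Without the conical assumption, $\alpha\le1$ suffices for the Armijo version (Theorem 5.3). The main ingredient is an estimate comparing minimal geodesics with chords (Theorem 2.2).

Zigzagging across a crease is a familiar cause of failure for nonsmooth objectives, see Wolfe [11] and Asl and Overton [12], and our examples borrow this mechanism. Here the objective is smooth and the geodesic scheme converges, so the failure is due to the projection. The smooth counterexample to steepest descent of Bolte and Pauwels [13] concerns exact line search in the plane, and its values do converge to the minimum. The grouping of normals in the proof of Theorem 2.2 is adapted from Agarwal, Har-Peled, Sharir and Varadarajan [14].

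Section 2 treats the geometry of convex hypersurfaces. Section 3 constructs the hypersurfaces and objectives of the examples. The algorithms are stated in Section 4 and analysed in Section 5.

## 2 Preliminaries on convex hypersurfaces

A *convex hypersurface* is the smooth connected boundary $\mathbf M$ of a closed convex set $\Omega\subset R^n$ with nonempty interior. With the induced metric, it is complete and has nonnegative sectional curvature. We write $d$ for its intrinsic distance and $N$ for its outer unit normal. A function on $\mathbf M$ is *convex* if it is convex along geodesics, that is, if its Riemannian Hessian satisfies $H^f\ge0$. The letter $C$ denotes constants which may change from line to line.

The nearest point projection $\Pi$ onto $\Omega$ is nonexpansive and maps $R^n\setminus\operatorname{int}\Omega$ onto $\mathbf M$. Hence a curve which joins $x,y\in\mathbf M$ and avoids $\operatorname{int}\Omega$ has length at least $d(x,y)$. For the same reason,

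$$d(x,\Pi(x+v))\le|v|,\qquad v\in T_x\mathbf M.$$

We use the following form of Toponogov's theorem, see [1, Theorem 2.1].

**Theorem 2.1** *(Law of cosines) If $L,V\in T_x\mathbf M$ and the geodesic $\exp_x(sL)$, $0\le s\le1$, is minimal, then $d(\exp_xL,\exp_xV)\le|L-V|$.*

Fix $y\in\mathbf M$, and let $\kappa(r)$ be the largest principal curvature on the closed intrinsic ball of radius $r$ about $y$. A geodesic $\gamma$ in this ball satisfies

$$\gamma''=-kN,\qquad 0\le k\le\kappa(r)|\gamma'|^2. \tag{2}$$

We say that $\mathbf M$ has *growth of order* $\alpha\ge0$ if its principal curvatures at $x$ are $O((1+|x|)^\alpha)$. In that case $\kappa(r)=O((1+r)^\alpha)$.

The *defect* of a normalized minimal geodesic $\gamma:[0,\ell]\to\mathbf M$ from $y$ to $x$ is the vector

$$Y=x-y-\ell\gamma'(\ell).$$

Let $\delta(r)$ be the supremum of $|Y|$ over all such geodesics with $\ell\le r$. Clearly $\delta(r)\le2r$. The function $b(x)=\langle N(x),x-y\rangle$ equals $\langle N(x),Y\rangle$, so

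$$0\le b(x)\le\delta(d(x,y)). \tag{3}$$

The hypersurface is conical precisely when $b$ is bounded. This holds whenever $\Omega$ is at finite Hausdorff distance from a convex cone, as for hyperboloids and smoothed polyhedra.

**Theorem 2.2** *If $\mathbf M$ is conical and has growth of some order $\alpha$, then $\delta(r)=O(r^\varepsilon)$ as $r\to\infty$, for every $\varepsilon>0$.*

**Proof.** Take $y=0$ and choose $b_0>0$ with $b\le b_0$. Let $\gamma$ be as above, with $\ell\ge1$. For $\tau\ge\tau_0=1/\ell$, set $s=1/\tau$ and

$$\omega(\tau)=\tau\gamma(s),\qquad \nu(\tau)=N(\gamma(s)),\qquad B(\tau)=b(\gamma(s)).$$

Then $\omega'=\gamma-s\gamma'$ and $\omega''=s^3\gamma''$. Therefore

$$Y=\omega'(\tau_0),\qquad|\omega'(\tau)|\le2/\tau,\qquad|\omega''|\le\ell^3\kappa(\ell). \tag{4}$$

Fix an interval $I=[\tau_1,\tau_2]\subset[\tau_0,\infty)$.

*Step 1: $\omega$ minimizes energy outside an expanding obstacle.* Let $\tilde\omega:I\to R^n$ be a Lipschitz curve with the same endpoints as $\omega|_I$, such that $\tilde\omega(\tau)\notin\operatorname{int}(\tau\Omega)$ for all $\tau$. The curve $\tilde\gamma(s)=s\tilde\omega(1/s)$ avoids $\operatorname{int}\Omega$, so it is at least as long as the corresponding arc of $\gamma$. By the Cauchy–Schwarz inequality, it has at least as much energy. The identity

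$$|\tilde\gamma'|^2=\big(|\tilde\gamma|^2/s\big)'+|\tilde\gamma-s\tilde\gamma'|^2/s^2,$$

which also holds for $\gamma$, now gives

$$\int_I|\omega'|^2\le\int_I|\tilde\omega'|^2. \tag{5}$$

*Step 2: a polygonal competitor.* Put $e=b_0|I|$. For $\sigma,\tau\in I$ and $p\in\tau\Omega$,

$$\langle\nu(\sigma),p\rangle\le\tau B(\sigma)\le\langle\nu(\sigma),\omega(\sigma)\rangle+e. \tag{6}$$

Thus the half-space $E_\sigma=\{p:\langle\nu(\sigma),p-\omega(\sigma)\rangle\ge e\}$ avoids $\operatorname{int}(\tau\Omega)$ for all $\tau\in I$.

Fix $\eta\in(0,1]$. Starting from $\sigma_0=\tau_1$, let $\sigma_{i+1}$ be the largest $\tau\in I$ with $|\nu(\tau)-\nu(\sigma_i)|\le\eta$. The normals $\nu(\sigma_i)$ with $\sigma_i<\tau_2$ are at mutual distances at least $\eta$. Hence $\sigma_l=\tau_2$ for some $l\le l_\eta$, where $l_\eta$ depends only on $n$ and $\eta$. Write

$$p_i=\omega(\sigma_i),\quad\nu_i=\nu(\sigma_i),\quad a_i=2e+\eta|p_{i+1}-p_i|,\quad q_i=p_{i+1}+a_i\nu_i.$$

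By (6), $\langle\nu_{i+1},p_{i+1}-p_i\rangle\ge-e$. Consequently $\langle\nu_i,p_{i+1}-p_i\rangle\ge-e-\eta|p_{i+1}-p_i|$, and $q_i\in E_{\sigma_i}$. Also $q_i\in E_{\sigma_{i+1}}$, because $\langle\nu_i,\nu_{i+1}\rangle\ge1/2$.

Let $\tilde\omega$ traverse, at constant speed, the polygon with vertices

$$p_0,\quad p_0+e\nu_0,\quad q_0,\quad p_1+e\nu_1,\quad q_1,\quad\dots,\quad p_l+e\nu_l,\quad p_l.$$

Every edge except the first and the last lies in some $E_{\sigma_i}$. On the last edge, $\langle\nu_l,\tilde\omega(\tau)\rangle\ge\tau_2B(\tau_2)\ge\tau B(\tau_2)$. The speed is at least $b_0$, so on the first edge

$$\langle\nu_0,\tilde\omega(\tau)\rangle\ge\tau_1B(\tau_1)+b_0(\tau-\tau_1)\ge\tau B(\tau_1).$$

By the first inequality in (6), $\tilde\omega$ is allowed in Step 1. Its length is at most

$$2e+\sum_{i<l}\big(|p_{i+1}-p_i|+2a_i\big)\le(1+2\eta)\int_I|\omega'|+(4l_\eta+2)e.$$

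Denoting the mean value over $I$ by $[\,\cdot\,]_I$, we obtain from (5)

$$\big[|\omega'|^2\big]_I^{1/2}\le(1+2\eta)\big[|\omega'|\big]_I+(4l_\eta+2)b_0. \tag{7}$$

*Step 3: iteration.* We conclude by the usual halving argument for reverse Hölder inequalities. Let $A=(2l_\eta+1)b_0/\eta$ and $W=|\omega'|+A$. By (7) and Minkowski's inequality, $[W^2]_I^{1/2}\le(1+2\eta)[W]_I$. The variance of $W$ on $I$ is therefore at most $8\eta[W]_I^2$. It follows that the mean of $W$ over either half of $I$ is at most $(1+\sqrt{8\eta})[W]_I$.

Apply this successively to the intervals $[\tau_0,\tau_0+2^{-j}]$, $j\ge0$. In view of (4),

$$|Y|\le(1+\sqrt{8\eta})^j\big(A+2\log(1+\ell)\big)+2^{-j}\ell^3\kappa(\ell).$$

Choose the least $j$ with $2^j\ge1+\ell^3\kappa(\ell)$. Then $2^j=O(\ell^{3+\alpha})$, and the result follows by taking $\eta$ small. ■

## 3 Convexity in a rounded wedge

Fix a smooth even convex function $\varphi$ with $\varphi(\xi)=|\xi|$ for $|\xi|\ge1$. Then

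$$|\xi|\le\varphi\le|\xi|+1,\qquad|\varphi'|\le1,\qquad0\le\varphi-\xi\varphi'\le1.$$

We shall use the regularized maximum

$$\Phi(A,B,\rho)=\frac{A+B}2+\rho\,\varphi\Big(\frac{A-B}{2\rho}\Big),\qquad\rho>0.$$

It is jointly convex, its three partial derivatives lie in $[0,1]$, and $\Phi_A+\Phi_B=1$. Moreover $\max(A,B)\le\Phi\le\max(A,B)+\rho$, with equality on the left when $|A-B|\ge2\rho$.

**Definition 3.1.** A pair $(\psi,\rho)$ of smooth positive convex functions on $R$ is *admissible* if both are affine on $(-\infty,0]$, both tend to zero at $+\infty$, and

$$|\psi'|\le1,\qquad\rho''\le\eta_0\psi''.$$

Here $\eta_0\in(0,1]$ depends only on $\varphi$ and will be fixed in Theorem 3.1.

Both functions of an admissible pair have negative derivative, and integration gives $|\rho'|\le\eta_0$. Set $G(z,u)=\rho(z)\varphi(u/\rho(z))$, and let $\mathbf M\subset R^4$ be the graph parametrized by

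$$(z,u,w)\longmapsto\Big(z,\ \sqrt{2/3}\,u,\ w,\ G(z,u)/\sqrt3\Big). \tag{8}$$

We identify points of $\mathbf M$ with their coordinates $(z,u,w)$, and take for $\Omega$ the region above the graph. The two *faces* $\mathbf M_\pm=\{\pm u\ge\rho(z)\}$ lie in hyperplanes, and the metric on them is $dz^2+du^2+dw^2$. They are joined by a rounded edge, which becomes sharper as $z\to+\infty$.

Write $\xi=u/\rho$ and $\vartheta=du-\xi\rho'dz$. For any smooth function $\chi$, the coordinate Hessian of $\rho\chi(\xi)$ is

$$D^2\big(\rho\chi(\xi)\big)=\chi''\,\frac{\vartheta^2}{\rho}+(\chi-\xi\chi')\,\rho''dz^2. \tag{9}$$

**Lemma 3.1** *The graph (8) is a conical convex hypersurface. Its principal curvatures are at most $C(1/\rho+\rho'')$.*

**Proof.** Convexity and the curvature bound follow from (9) with $\chi=\varphi$, since $\varphi''$ vanishes for $|\xi|\ge1$. A tangent hyperplane meets the last coordinate axis at the height

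$$(G-zG_z-uG_u)/\sqrt3=(\varphi-\xi\varphi')(\rho-z\rho')/\sqrt3.$$

The function $\rho-z\rho'$ is constant for $z\le0$, and positive and nonincreasing for $z\ge0$. So this height is bounded. ■

From now on,

$$m=\sqrt{15},\qquad g_+=(11,m),\qquad g_-=(-9,-m).$$

**Theorem 3.1** *There are constants $\eta_0>0$ and $K\ge2$, depending only on $\varphi$, with the following property. For every admissible pair, $\mathbf M$ carries a smooth convex Lipschitz function $f$ which attains the minimum value $-2$ and satisfies*

$$f\ge\psi(z)+\langle g_\pm,(u,w)\rangle\quad\text{on }\mathbf M_\pm. \tag{10}$$

*Equality holds in a neighborhood of every point with $|u|\ge K\rho(z)$ and $uw\ge0$.*

**Proof.** Let $J=\sqrt{(2+\varphi'^2)/3}$, and define $\chi_\pm$ by

$$\chi_+'=\tfrac12(21+\varphi')J,\quad\chi_+(1)=11,\qquad\chi_-'=\tfrac12(-17+\varphi')J,\quad\chi_-(-1)=9.$$

For $\xi\ge1$ we have $\chi_+=11\xi$ and $\chi_-=-8\xi+\text{const}$. For $\xi\le-1$ we have $\chi_+=10\xi+\text{const}$ and $\chi_-=-9\xi$. Put

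$$F_\pm=\psi(z)+\rho(z)\chi_\pm(\xi)\pm mw.$$

We claim that $U=F_\pm+c\rho$ is convex on $\mathbf M$ for every constant $c\in[0,1]$. The Christoffel symbols of the graph (8) give

$$H^U=D^2U-\Lambda\,D^2G,\qquad\Lambda=\frac{2U_zG_z+3U_uG_u}{6+2G_z^2+3G_u^2}.$$

Let $\chi=\chi_\pm+c$. The functions $\chi'$, $\chi-\xi\chi'$ and $U_z$ are bounded by constants depending only on $\varphi$. Also $U_u=\chi'$, $G_u=\varphi'$ and $|G_z|\le\eta_0$. Hence

$$\Lambda=\frac{\chi'\varphi'}{2+\varphi'^2}+O(\eta_0),\qquad\text{whereas}\qquad\chi''=\Big(\frac J2+\frac{\chi'\varphi'}{2+\varphi'^2}\Big)\varphi''.$$

Using (9) for both $\chi$ and $\varphi$, we find

$$H^U=\Big(\frac J2+O(\eta_0)\Big)\varphi''\,\frac{\vartheta^2}\rho+\big(\psi''+O(1)\rho''\big)dz^2,$$

with implied constants depending only on $\varphi$. Since $J\ge\sqrt{2/3}$ and $0\le\rho''\le\eta_0\psi''$, the claim holds once $\eta_0$ is small enough.

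Now let $F=\Phi(F_+,F_-,\rho)$. At any given point, take for $c$ the value of $\Phi_\rho$ there. The chain rule and the convexity of $\Phi$ give, at that point,

$$H^F\ge\Phi_AH^{F_++c\rho}+\Phi_BH^{F_-+c\rho}\ge0.$$

Thus $f=\Phi(F,-2,\frac12)$ is smooth and convex. It is Lipschitz, because its coordinate derivatives are bounded and the metric dominates $\frac23(dz^2+du^2+dw^2)$. Furthermore $f\ge\max(F,-2)$, with $f=F$ where $F\ge-1$ and $f=-2$ where $F\le-3$.

At the point $(0,-R,19R/(2m))$, both $F_\pm$ equal $-R/2+O(1)$ as $R\to\infty$. So the value $-2$ is attained. Inequality (10) follows from $f\ge F\ge F_\pm$. Finally, on both faces

$$F_+-F_-=19u+2mw+O(\rho).$$

If $K$ is large, then at a point with $|u|\ge K\rho$ and $uw\ge0$ this difference has the sign of $u$ and exceeds $2\rho$ in absolute value. The larger of $F_\pm$ is positive there, so equality holds in (10) nearby. ■

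We call a point *regular* if $|u|\ge K\rho(z)$ and $uw\ge0$. At a regular point of $\mathbf M_\pm$,

$$\operatorname{grad}f=(\psi'(z),g_\pm),\qquad|g_+|^2=136,\qquad|g_-|^2=96. \tag{11}$$

## 4 Projected descent algorithms

Let $\mathbf M$ be any convex hypersurface, $f:\mathbf M\to R$ a smooth function and $x_1\in\mathbf M$. An iteration consists of the following steps.

1. Given $x_k$, form the curve $x(t)=\Pi(x_k-t\operatorname{grad}f(x_k))$, $t\ge0$.
2. Choose $t_k$ by one of the two rules below and set $x_{k+1}=x(t_k)$.

**ALGORITHM I (Armijo search)**

Given $\bar t>0$ and $\beta\in(0,1)$, let $t_k$ be the largest of the numbers $t=2^{-i}\bar t$, $i\ge1$, for which

$$f(x(t))\le f(x_k)-\beta t^2|\operatorname{grad}f(x_k)|^2. \tag{12}$$

**ALGORITHM II (prescribed steps)**

Take $t_k$ from a given sequence of positive numbers with $\sum t_k=\infty$.

Algorithm I is Algorithm B of [1], with the geodesic replaced by the projected ray. To see that its search terminates, let $x$ range over a compact set and let $v\in T_x\mathbf M$, $|v|\le1$. By (2),

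$$|\Pi(x+v)-x-v|\le|\exp_xv-x-v|\le C|v|^2.$$

Extending $f$ smoothly to $R^n$, we get $f(\Pi(x+v))\le f(x)+\langle\operatorname{grad}f(x),v\rangle+C|v|^2$. Hence (12) holds for all sufficiently small $t$, uniformly on compact sets. In particular, *the stepsizes of Algorithm I are bounded away from zero whenever the iterates are bounded.*

In the rounded wedge, a step across the edge can be computed exactly: the part of it which overshoots the edge is divided by three.

**Lemma 4.1** *Let $\mathbf M$ and $f$ be as in Theorem 3.1, and let $x_k=(z,u,w)\in\mathbf M_\pm$ be regular. Put $(u',w')=(u,w)-tg_\pm$. If $\mp u'\ge3\rho(z)$, then*

$$x(t)=\big(z+t|\psi'(z)|,\ u'/3,\ w'\big)\in\mathbf M_\mp.$$

**Proof.** In the plane of the second and fourth coordinates of $R^4$, a point of $\mathbf M_\pm$ has component $ue_\pm$, where $e_\pm=(\sqrt{2/3},\pm1/\sqrt3)$. These are unit vectors with $\langle e_+,e_-\rangle=1/3$.

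By (11), the point $x_k-t\operatorname{grad}f(x_k)$ has component $u'e_\pm$. As $u'$ and $u$ have opposite signs, this point lies below the hyperplane containing $\mathbf M_\mp$, while $\Omega$ lies above it. Its orthogonal projection onto that hyperplane has component $(u'/3)e_\mp$. Since $\rho$ is decreasing, this projection belongs to $\mathbf M_\mp$. It is therefore the nearest point of $\Omega$. ■

## 5 Convergence analysis

We begin with the examples. In both, the iterates cross the edge at every step. The projection cancels their progress toward the minimum set, while the term $\psi$ moves them along the edge.

**Theorem 5.1** *Let $\beta\in(0,1)$ and $\bar t>0$. There exist a conical convex hypersurface $\mathbf M\subset R^4$ whose principal curvatures are $O(|x|^2\log^4|x|)$ as $|x|\to\infty$, a smooth convex Lipschitz function $f$ on $\mathbf M$ having a minimum point, and a starting point, for which Algorithm I gives*

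$$|x_k|\to\infty,\qquad\lim f(x_k)=\min f+2,\qquad|\operatorname{grad}f(x_k)|^2\ge96.$$

**Proof.** We first describe the sequence, then build an admissible pair around it, and finally check that the search produces it.

*The sequence.* For $j\ge j_0$, put

$$\lambda_j=4^{-j}\bar t,\qquad\theta_j=\sqrt{300\beta\lambda_j},\qquad Q=(2,\tfrac23m),\qquad P=(-3,-\tfrac13m).$$

Thus $\theta_{j+1}=\theta_j/2$. The integer $j_0\ge1$ will be taken large; in particular $\lambda_{j_0}\le\frac12$ and $\theta_{j_0}\le1$.

The sequence starts at $(0,\lambda_{j_0}Q)$ and runs through stages $j=j_0,j_0+1,\dots$. Stage $j$ begins with $(u,w)=\lambda_jQ$. It performs *full steps*, each of which exchanges $\lambda_jQ$ and $\lambda_jP$ and adds $\lambda_j\theta_j$ to $z$. The last full step is the first one from $\lambda_jQ$ to $\lambda_jP$ that starts at some $z\ge2^j/j^2$. Let $[T_j-2\varepsilon_j,T_j+2\varepsilon_j]$ be the interval of $z$ covered by this step, so that $\varepsilon_j=\lambda_j\theta_j/4$. The stage ends with a *half step* from $\lambda_jP$ to $\lambda_{j+1}Q$, which adds $\l_j\theta_{j+1}/2$ to $z$, where $\l_j=\lambda_j$.

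For large $j_0$ we have $|T_j-2^j/j^2|\le1$ and $1\le T_j\le\frac34T_{j+1}$.

*The pair.* The smooth convex function $r_j(z)=\Phi(T_j-z,0,\varepsilon_j/2)$ equals $\max(T_j-z,0)$ for $|z-T_j|\ge\varepsilon_j$, and $r_j''\le C/\varepsilon_j$. Define

$$\psi=\sum_{j\ge j_0}\theta_{j+1}r_j,\qquad\rho=\frac1K\sum_{j\ge j_0}\frac{\lambda_j}{T_j}r_j.$$

Both series converge, since $\theta_{j+1}T_j=O(j^{-2})$ and $\sum\lambda_j<\infty$. On a bounded interval almost all their terms are affine, so the sums are smooth. They tend to zero at $+\infty$ by dominated convergence. For large $j_0$ we have $\lambda_j/(KT_j)\le\eta_0\theta_{j+1}$, and the pair is admissible.

Since $\sum_{i\ge j}\theta_{i+1}=\theta_j$, the slope $|\psi'|$ equals $\theta_j$ at the start of each full step of stage $j$. It stays at least $\theta_{j+1}$ during such a step, and equals $\theta_{j+1}$ at the start of the half step. From the beginning of stage $j$ on,

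$$K\rho(z)\le\sum_{i\ge j}\lambda_i<2\lambda_j. \tag{13}$$

Hence all points of our sequence are regular.

For $z\le T_j$, the term of index $j+1$ gives $K\rho(z)\ge\lambda_{j+1}/4$. For $|z-T_j|\le\varepsilon_j$ we have $\rho''\le C\lambda_j/(T_j\varepsilon_j)=O(j^2)$, and $\rho''$ vanishes outside these intervals. By Lemma 3.1, the principal curvatures on $\{z\le T_j\}$ are $O(4^j)$. As $4^j=O(T_{j-1}^2\log^4T_{j-1})$, this is the asserted bound.

*The search.* Let $f$ be given by Theorem 3.1. Consider a point $x_k=(z,\lambda Q)$ or $x_k=(z,\lambda P)$ of the sequence, with $\lambda=\lambda_j$. Since $\langle g_+,Q\rangle=\langle g_-,P\rangle=32$,

$$f(x_k)=\psi(z)+32\lambda. \tag{14}$$

By Lemma 4.1 and (13), the $(u,w)$ coordinates of $x(t)$ are

$$\Big(\frac{2\lambda-11t}3,\ \frac{2m\lambda}3-mt\Big)\ \text{ from }\lambda Q,\qquad\Big(3t-\lambda,\ mt-\frac{m\lambda}3\Big)\ \text{ from }\lambda P, \tag{15}$$

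for all $t\ge\lambda$. In either case, (10) and $|\psi'|\le1$ give

$$f(x(t))\ge\psi(z)-t+48t-16\lambda.$$

For $t\ge2\lambda$ this exceeds $f(x_k)$. So all trial values larger than $\lambda$ are rejected.

For $t=\lambda$, formula (15) exchanges $\lambda Q$ and $\lambda P$. The new point is regular, and the decrease of $f$ equals that of $\psi$. Where a full step was planned, this decrease is at least

$$\lambda\theta_j\theta_{j+1}=150\beta\lambda^2.$$

By (11), $|\operatorname{grad}f(x_k)|^2\le137$, so the step is accepted.

Where the half step was planned, the decrease for $t=\lambda$ is at most

$$\lambda\theta_{j+1}^2=75\beta\lambda^2.$$

Here $|\operatorname{grad}f(x_k)|^2\ge96$, so $t=\lambda$ is rejected. At this point $z>T_j+\varepsilon_j$, and hence $K\rho(z)<2\lambda_{j+1}=\lambda/2$. Lemma 4.1 therefore applies also to $t=\lambda/2$, and (15) gives the regular point with $(u,w)=\lambda Q/4=\lambda_{j+1}Q$. The decrease is at least $24\lambda\ge97\beta\lambda^2/4$, so this step is accepted.

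Algorithm I thus generates the planned sequence. Its $z$ coordinate tends to infinity. By (14), $f(x_k)\to0$, whereas $\min f=-2$. ■

The same failure occurs without any line search.

**Theorem 5.2** *Let $t_k>0$ satisfy $t_k\to0$, $t_k/2\le t_{k+1}\le t_k$ and $\sum t_k=\infty$. There exist a conical convex hypersurface $\mathbf M\subset R^4$, a smooth convex Lipschitz function $f$ on $\mathbf M$ having a minimum point, and a starting point, for which Algorithm II gives $|x_k|\to\infty$ and $\lim f(x_k)=\min f+2$.*

*If $t_k=k^{-p}$ with $1/2<p<1$, then for any $\alpha>2p/(1-p)$ the hypersurface can be chosen with growth of order $\alpha$.*

**Proof.** Fix $\varepsilon>0$. Choose a smooth convex $\psi$ which is affine on $(-\infty,0]$, has $|\psi'|\le1$, and is a positive multiple of $z^{-\varepsilon}$ for $z\ge1$. Define

$$z_1=1,\qquad z_{k+1}=z_k+t_k|\psi'(z_k)|.$$

The increments $z_{k+1}^{2+\varepsilon}-z_k^{2+\varepsilon}$ lie between two positive constant multiples of $t_k$. Therefore

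$$z_k^{2+\varepsilon}\asymp1+\sum_{i<k}t_i\longrightarrow\infty. \tag{16}$$

We may then choose a smooth, positive, nonincreasing function $\mu\le\eta_0$ with $K\mu(z_k)\psi(z_k)\le t_k/2$ for all $k$. Set

$$\rho(z)=\int_z^\infty(\zeta-z)\,\mu(\zeta)\,\psi''(\zeta)\,d\zeta.$$

The pair $(\psi,\rho)$ is admissible. Since $\rho\le\mu\psi$, we have $K\rho(z_k)\le t_k/2$.

Take $f$ from Theorem 3.1, and put

$$w_k=(-1)^{k-1}m\,(t_k-t_{k+1}+t_{k+2}-\cdots).$$

Start at $(z_1,2t_1,w_1)$. We claim that

$$x_k=(z_k,u_k,w_k),\qquad t_k/2\le(-1)^{k-1}u_k\le7t_k.$$

Assume this for some $k$. Then $x_k$ is regular. Let $a=11$ if $k$ is odd and $a=9$ if $k$ is even. Since $at_k-|u_k|\ge2t_k\ge3\rho(z_k)$, Lemma 4.1 applies. It yields the coordinates $z_{k+1}$ and $w_{k+1}$, together with

$$(-1)^ku_{k+1}=\frac{at_k-|u_k|}3\in\Big[\frac23t_k,\frac72t_k\Big]\subset\Big[\frac12t_{k+1},7t_{k+1}\Big].$$

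This proves the claim. It follows that $|x_k|\to\infty$ and $f(x_k)=\psi(z_k)+O(t_k)\to0$.

For $t_k=k^{-p}$, determine $\varepsilon$ by $\alpha=(2+\varepsilon)p/(1-p)$. Then $\alpha>\varepsilon$, and (16) gives $t_k\asymp z_k^{-\alpha}$. So we may take for $\mu$ a small multiple of $z^{\varepsilon-\alpha}$ on $z\ge1$. There $\rho$ is a positive multiple of $z^{-\alpha}$, and Lemma 3.1 gives growth of order $\alpha$. ■

Taking products with Euclidean spaces extends both examples to $R^n$, $n\ge4$. To show that their exponents cannot be lowered, we need a substitute for (1).

**Lemma 5.1** *Let $f$ be smooth and convex on a convex hypersurface $\mathbf M$, and define $\kappa$ and $\delta$ with respect to $y\in\mathbf M$. Let $v=-t\operatorname{grad}f(x)$, with $t\ge0$ and $|v|\le1$. Put $x^+=\Pi(x+v)$ and $r=d(x,y)+1$. Then*

$$d^2(x^+,y)\le d^2(x,y)+2t\big(f(y)-f(x)\big)+\big[1+2\kappa(r)(1+2\delta(r))\big]|v|^2, \tag{17}$$

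$$|x^+-y|^2\le|x-y|^2+2t\big(f(y)-f(x)\big)+2\delta(r)|v|+|v|^2. \tag{18}$$

**Proof.** Take a normalized minimal geodesic $\gamma:[0,\ell]\to\mathbf M$ from $y$ to $x$, with defect $Y$. The vector $L=-\ell\gamma'(\ell)=y-x+Y$ satisfies $\exp_xL=y$. By convexity,

$$\langle L,v\rangle\ge t\big(f(x)-f(y)\big). \tag{19}$$

Expanding $|x^+-y|^2\le|x+v-y|^2$ and using $x-y=Y-L$ gives (18).

Next let $c:[0,1]\to\mathbf M$ be a minimal geodesic from $x$ to $x^+$, and let $V=c'(0)$. Then $|V|\le|v|$. Write $x+v=x^++aN(x^+)$, where

$$0\le a\le|x+v-\exp_xv|\le\kappa(r)|v|^2/2.$$

Taylor's formula and (2) give

$$V-v=\int_0^1(1-s)k(s)N(c(s))\,ds-aN(x^+),\qquad0\le k\le\kappa(r)|v|^2.$$

At every point $q$ of $c$, (3) implies

$$|\langle L,N(q)\rangle|\le|Y|+b(q)+|q-x|\le2\delta(r)+1.$$

Hence $|\langle L,V-v\rangle|\le\kappa(r)(1+2\delta(r))|v|^2$. Combining this with (19) and Theorem 2.1 gives (17). ■

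**Theorem 5.3** *Let $\mathbf M\subset R^n$ be a convex hypersurface with growth of order $\alpha$, and let $f:\mathbf M\to R$ be smooth and convex, with a minimum point. From any starting point, the iterates converge to a minimum point in each of the following cases:*

*i) Algorithm I, if $\alpha\le1$;*

*ii) Algorithm I, if $\mathbf M$ is conical and $\alpha<2$;*

*iii) Algorithm II with $t_k=k^{-p}$, $1/2<p<1$, if $f$ is Lipschitz, $\mathbf M$ is conical and $\alpha<2p/(1-p)$.*

**Proof.** Put $v_k=-t_k\operatorname{grad}f(x_k)$. In all cases $\sum|v_k|^2<\infty$, either by (12) or by the Lipschitz condition. In particular, Lemma 5.1 applies for large $k$. Let $y$ be a minimum point and $d_k=d(x_k,y)$. We first show that $d_k$ is bounded.

In cases i) and ii) we have $\kappa(r)(1+2\delta(r))\le Cr^2$ for $r\ge1$, by $\delta(r)\le2r$ and by Theorem 2.2, respectively. So (17) gives

$$1+d_{k+1}^2\le(1+d_k^2)(1+C|v_k|^2),$$

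and $d_k$ is bounded.

In case iii) we may assume $\alpha\ge2$, because $2p/(1-p)>2$. Fix a small $\varepsilon>0$, and let $R_k=1+\max_{i\le k}d_i$. Summing (18) and using Theorem 2.2, we obtain

$$|x_k-y|^2\le CR_k^\varepsilon k^{1-p}.$$

By the definition of the defect, $d_k\le|x_k-y|+\delta(d_k)$. Hence $R_k^2\le CR_k^{2\varepsilon}k^{1-p}$, that is,

$$R_k\le Ck^{(1-p)/(2-2\varepsilon)}.$$

On the other hand, (17) gives

$$1+d_{k+1}^2\le(1+d_k^2)\big(1+CR_k^{\alpha+\varepsilon-2}k^{-2p}\big).$$

The assumption $\alpha<2p/(1-p)$ is equivalent to $(\alpha-2)(1-p)/2-2p<-1$. Thus $\sum R_k^{\alpha+\varepsilon-2}k^{-2p}<\infty$ if $\varepsilon$ is small enough, and again $d_k$ is bounded.

The rest is the quasi-Fejér argument of [1]. In every case $\sum t_k=\infty$; for Algorithm I this follows from the lower bound on the stepsizes in Section 4. As the iterates are bounded, (17) implies

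$$\sum t_k\big(f(x_k)-\min f\big)<\infty.$$

So some accumulation point $x^*$ is a minimum point. Applying (17) with $y=x^*$, we get

$$d^2(x_{k+1},x^*)\le d^2(x_k,x^*)+C|v_k|^2$$

for large $k$. The last term is summable, and therefore $x_k\to x^*$. ■

**Remark.** The same concluding argument applies to the geodesic scheme, with (1) in place of (17). Boundedness is then immediate, and no Lipschitz condition on $\operatorname{grad}f$ is needed. Thus the geodesic scheme converges from every starting point on the problem of Theorem 5.1. It also does so on the problem of Theorem 5.2 when $\sum t_k^2<\infty$.

## 6 Conclusions

Geodesic descent is a faithful model of gradient projection near a limit point, but its global convergence theorem does not pass to the projected scheme, even on convex hypersurfaces. Some control of the extrinsic curvature is needed. On conical convex hypersurfaces, the critical growth exponent is $2$ for the Armijo rule of [1]. For Lipschitz objectives and stepsizes $k^{-p}$, $1/2<p<1$, it is $2p/(1-p)$.

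We have not decided the critical exponents themselves, the range $1<\alpha\le2$ for Algorithm I on hypersurfaces that are not conical, or whether divergence can occur on convex surfaces in $R^3$. Our examples use specific starting points. They do not cover fixed stepsizes with a Lipschitz gradient, or the classical Armijo test, whose required decrease is linear in $t$.
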